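# One Reduction for Three Side Constraints in Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sandholm and Suri showed that a limit on the number of winners, or XOR-constraints between bids, makes a market $\mathcal{NP}$-complete to clear, even if every bid is on one item and may be accepted in part. Budgets have the same effect when bids are indivisible. Their proof uses three reductions from three problems. We prove the theorem with a single market, built directly from a Boolean formula by a gadget known from scheduling. One argument serves for whole and partial acceptance, with no rounding. One identity serves for auctions and reverse auctions, with and without free disposal. Adding a seller gives the result for exchanges.

## 1 Introduction

An auction with bids on individual items is easy to clear, since each item can be treated alone. Business rules tie the items together. Sandholm and Suri [10] studied three such rules: budgets, a limit on the number of winners, and XOR-constraints. Their main result is that each rule makes clearing $\mathcal{NP}$-complete, and that the last two do so even when bids are divisible. This result comprises Theorems 2.1–2.5, 4.3 and 4.4 of [10], together with their extension to exchanges.[^1]

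Their proof is the simplest earlier one that we know of. It reduces PARTITION to the first rule, SET-COVER to the second, and INDEPENDENT-SET to the third, and then revisits the last two reductions for partial acceptance. Some cases need a further step. The XOR instance has one bid per item, so a single edge makes it infeasible if every item must be traded. This affects auctions without free disposal and all reverse auctions. It can be repaired with a fallback bid on each item, priced at \$0 in an auction and \$2 in a reverse auction.

Here one construction and one correctness argument replace the three reductions and their variants. Each reduction in [10] is short, so the gain lies in the proof of the theorem as a whole.

The ingredients are not new. A scheduling gadget with two machines per variable, a job that blocks one of them, and a job per clause is used by Bougeret, Jansen, Poss and Rohwedder [1, Section 3]. Our budget and XOR cases are that gadget in market terms. Earlier forms of the blocking idea appear in work of Ebenlendr, Krčál and Sgall [4] and, for budgeted allocation, of Chakrabarty and Goel [2]. Forcing one literal per variable by counting is the device of the textbook reduction to VERTEX-COVER [5]. Our contribution is to observe that the same bids also handle the limit on winners, once true and false are interchanged, and that they serve all of these market formats.

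We rely on two standard results.

- Deciding whether a formula in conjunctive normal form is satisfiable (SAT) is $\mathcal{NP}$-complete [3; 5].
- Feasibility of a system of linear inequalities with rational coefficients is decidable in polynomial time [6]. This is needed only for membership in $\mathcal{NP}$.

Section 2 gives the reduction, using singleton bids. Section 3 defines the more general markets, and Section 4 deduces the full theorem.

## 2 Singleton Bids

We state clearing as a decision problem. Throughout, input numbers are rational and written in binary.

**Definition 1 (WDP)** *We are given items, bids, and a target $T$. Bid $j$ belongs to a bidder, names one item, and has a price $p_j\ge 0$. An* outcome *accepts a fraction $x_j$ of each bid, where $x_j\in\{0,1\}$ in the* binary *case and $x_j\in[0,1]$ in the* continuous *case. Let $y_i$ be the sum of $x_j$ over the bids that name item $i$, and let $V=\sum_j p_jx_j$. The* winner determination problem (WDP) *asks whether some outcome satisfies*

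$$
\begin{array}{lll}
V\ge T, & y_i\le 1 \text{ for all } i & \text{(auction)},\\
V\le T, & y_i\ge 1 \text{ for all } i & \text{(reverse auction)}.
\end{array}
$$

*Without free disposal, both formats also require $y_i=1$ for all $i$.*

A bid *wins* if $x_j>0$, and its bidder is then a *winner*. Each of the following problems adds one kind of side constraint, given as part of the input.

**Definition 2 (BUDGET)** *Each bidder has a budget, which bounds the sum of $p_jx_j$ over her bids.*

**Definition 3 (MAX-WINNERS)** *There may be at most $k$ winners.*

**Definition 4 (XORS)** *Certain pairs of bids are joined by XOR, and two joined bids may not both win.*

Continuous BUDGET is a linear program, as noted in [10], so the hardness claim for budgets concerns only the binary case.

**Theorem 2.1** *MAX-WINNERS and XORS (binary or continuous) and BUDGET (binary) are $\mathcal{NP}$-hard in auctions and in reverse auctions, with and without free disposal, even with singleton bids and positive integer prices.*

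PROOF. Take an instance $\varphi$ of SAT with $n\ge1$ variables and $c\ge1$ clauses. The items are the variables and the clauses. The bidders are the $2n$ literals. **Each literal bids $c$ on its own variable and $1$ on each clause that contains it.** The target is $T=nc+c$. The side constraint is one of the following.

- MAX-WINNERS: $k=n$.
- XORS: each bidder's variable bid is joined to each of her clause bids.
- BUDGET: every budget is $c$.

This instance can be built in polynomial time. All bids on an item $i$ have the same price $\pi_i>0$, and $T=\sum_i\pi_i$. Hence

$$V-T=\sum_i \pi_i\,(y_i-1).$$

An auction requires nonpositive terms with a nonnegative sum, and a reverse auction requires the opposite. So in every format, the conditions of Definition 1 say exactly that $y_i=1$ for all $i$. We show that $\varphi$ is satisfiable if and only if some such outcome obeys the side constraint.

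- [$\Rightarrow$] Fix a satisfying assignment, and award each clause wholly to one of its true literals. For MAX-WINNERS, award each variable wholly to its true literal. Then only the $n$ true literals win. For XORS and BUDGET, award it wholly to its false literal. Then each bidder gets either just her variable, at price $c$, or just clauses, at total price at most $c$.

- [$\Leftarrow$] For each variable, choose a literal whose bid on it wins, and call that literal the *holder*. For MAX-WINNERS, the $n$ holders use up the limit, so nobody else wins. Make the holders true. For XORS, a holder wins no clause bid. The same holds for binary BUDGET, since she has spent $c$ on her variable. Make the holders false. In each case, every literal with a winning clause bid is true. Every clause has a winning bid from one of its literals, so $\varphi$ is satisfied. □

The first direction produces a binary outcome. For MAX-WINNERS and XORS, the second uses only which $x_j$ are positive. This is why partial acceptance needs no separate treatment.

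## 3 Combinatorial Bids and Exchanges

The theorem of [10] also covers the following two generalizations. Definitions 2–4 apply to both without change.

**Definition 5 (COMBINATORIAL WDP)** *This is Definition 1 with each bid allowed to name a set of items. The fraction $x_j$ counts toward $y_i$ for every item $i$ that bid $j$ names.*

**Definition 6 (EXCHANGE WDP)** *Bid $j$ has a price $p_j$ of either sign and a quantity $\lambda_j^i$ of each item $i$, positive for buying and negative for selling. The question is whether some outcome satisfies*

$$\sum_j p_jx_j\ge T \qquad\text{and}\qquad \sum_j\lambda_j^i x_j\le 0\quad\text{for all } i.$$

*Without free disposal, the conditions on the items are equalities.*

## 4 Side Constraints in General Markets

We can now state the Sandholm–Suri theorem in full.

**Theorem 4.1** *MAX-WINNERS and XORS (binary or continuous) and BUDGET (binary) are $\mathcal{NP}$-complete in combinatorial auctions, reverse auctions and exchanges, with and without free disposal. They remain so if all prices are integers and every bid is for one unit of one item.*

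PROOF. Theorem 2.1 gives hardness for auctions and reverse auctions. For exchanges, add to its auction a seller who offers one unit of each item, in separate asks of price $0$. She has budget $0$ and no XOR-constraints, and the limit on winners becomes $n+1$. Her supply bounds the amount $y_i$ bought by $1$, so $V\ge T$ again forces $y_i=1$ for all $i$. She is then a winner, which leaves $n$ places for the literals. Conversely, a solution of the auction balances every item exactly once all her asks are accepted. So the exchange and the auction have the same answer.

For membership in $\mathcal{NP}$, a binary outcome is its own certificate. In the continuous case, the certificate is the set $W$ of winning bids. Check that $W$ involves at most $k$ bidders (MAX-WINNERS) or contains no joined pair (XORS). Then test whether the linear conditions of the market have a solution with $x_j=0$ outside $W$. The winning bids of any such solution form a subset of $W$, so it obeys the side constraint. □

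Where every item must be traded, the target can be dropped. For XOR-constraints in binary combinatorial reverse auctions, this was shown by Sandholm, Suri, Gilpin and Levine [11]. Related hardness results for flows with conflicting arcs are due to Pferschy and Schauer [9].

**Corollary 4.2** *Under MAX-WINNERS or XORS (binary or continuous) or BUDGET (binary), deciding whether any feasible outcome exists is $\mathcal{NP}$-complete in reverse auctions and in auctions without free disposal, even with singleton bids.*

PROOF. The outcome built in [$\Rightarrow$] of Theorem 2.1 is feasible. Every feasible outcome has a winning bid on each item and obeys the side constraint, and [$\Leftarrow$] needs nothing more. Membership follows as above, with the target omitted. □

## 5 Conclusions and Future Research

A market in which literals bid on variables and clauses proves all three parts of the Sandholm–Suri theorem. The reason is the same each time: awarding a variable shuts one of its two literals out of the clauses. A budget or an XOR-constraint shuts out the holder, and a limit on winners shuts out her rival.

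The instances are quite restricted. All numbers in them are polynomially bounded, so the hardness is strong. Each XOR-constraint joins two bids of the same bidder, whose bids form an XOR-of-ORs expression [8]. The instances do use many bidders. The additional fact that budgets are hard with only two bidders comes from the PARTITION reduction of [10] (see also [7]), and we have not reproved it.

A natural next step is to identify other business rules that shut out a literal in one of these two ways.

[^1]: Theorem numbers and comments on the proofs in [10] refer to the workshop version. We have not compared the journal text.
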